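# Meta-Learning with Noisy Labels in Polynomial Time: The Clean Subset Pays for the Noise, Not for the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning methods for noisy labels steer a large model with a very small clean subset. We ask how small that subset can be. We consider $C$ classes that are pairwise separated with margin $\gamma$ in a kernel space, such as that of a neural tangent kernel, under an arbitrary input distribution. The noise may depend on the instance and may corrupt most labels. We assume only that some unknown linear corrector on $r$ features removes it in expectation. We give a polynomial-time algorithm that reaches test error $\varepsilon$ with $\widetilde O(C^2r^2/\varepsilon)$ clean examples. This number does not depend on the margin, the input dimension or the size of the network. Any algorithm needs $\Omega(r/\varepsilon)$ clean examples, while training on clean data alone needs $\Omega(1/(\gamma^2\varepsilon))$. The guarantee extends to multiclass linear classifiers with no margin. For an unknown invertible confusion matrix, a clean subset of fixed size suffices for arbitrarily small error.

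## 1 Introduction

A standard defense against corrupted labels is to verify a few examples and let them decide how the rest are used (Ren et al., 2018; Hendrycks et al., 2018; Shu et al., 2019; Zheng et al., 2021). The verified subset is usually far too small to train the model itself. Its usefulness suggests that it only has to describe the noise, and that the noisy data can supply everything else.

Existing theory does not establish this. Zhang et al. (2025) describe three phases of meta-reweighting in a wide network, during which noisy examples are filtered until the clean loss becomes small. Their analysis requires a threshold that separates every within-class kernel value from every cross-class value. Under that condition, one clean example per class already classifies every input. They raise the effect of the validation set on generalization as an open issue.

Without such a condition, the difficulty is computational. One can train a model for every corrector in a fine grid and select among them on the clean subset. This needs few clean examples, but takes time exponential in the number of corrector parameters. One can instead estimate the corrector first and then train. However, the usual guarantees for margin learning require the residual bias to be smaller than the margin, so the clean subset again grows with the complexity of the classifier.

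We show that both costs can be avoided. Our contributions are as follows.

- **A clean subset independent of the network.** Under any noise that a linear corrector on $r$ features can remove, $\widetilde O(C^2r^2/\varepsilon)$ clean examples suffice to learn and to filter in polynomial time (Theorem 1).
- **Lower bounds.** Every algorithm needs $\Omega(r/\varepsilon)$ clean examples. The usual per-example hypergradient update needs $\Omega(1/(\gamma^2\varepsilon))$ in order to filter (Proposition 1).
- **Extensions.** In finite dimension no margin is needed (Theorem 2). For class-conditional noise, the size of the clean subset can also be made independent of $\varepsilon$ (Theorem 3).

Appendix A discusses earlier work and the tools we borrow.

### 1.1 Notations

Inputs $x$ follow an arbitrary distribution $P$ and have clean labels $y^*(x)\in[C]$, where $C\ge2$. We write $e_k$ for the $k$-th basis vector, $Y(x)=e_{y^*(x)}$, and $\operatorname{err}(h)=P(h(x)\ne y^*(x))$.

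A *noisy example* is a pair $(x,z)$. The annotation $z$ contains an observed label $y$ and may contain other information. A *clean example* is a pair $(x,y^*(x))$, with no annotation. All examples are independent.

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. Running time counts real arithmetic operations, square roots of $r\times r$ matrices, and evaluations of kernels and features.

## 2 Background and Meta Correction Framework

Per-example meta-reweighting learns one weight for each training point. Parametric versions learn a small meta-model that maps an example to a weight or a corrected label. We study linear meta-models.

Fix known features $\psi(x,z)\in\mathbb R^r$ with $\|\psi\|\le1$. A *corrector* is a matrix $\Omega\in\mathbb R^{C\times r}$. It assigns the signed weight $(\Omega\psi(x,z))_k$ to label $k$. A corrector is *unbiased* if
$$\mathbb E[\Omega\,\psi(x,z)\mid x]=Y(x).$$
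The weighted noisy loss then equals the clean loss in expectation. Up to normalization of $\psi$, unbiased correctors exist in the following models.

1. **Class-conditional noise.** If $\mathbb E[e_y\mid x]=Te_{y^*(x)}$ for an invertible confusion matrix $T$, take $\psi=e_y$ and $\Omega=T^{-1}$.
2. **Instance-dependent noise.** Suppose the confusion matrix $T(x)$ satisfies $T(x)^{-1}=\sum_l\chi_l(x)A_l$, with known functions $\chi_l$ and unknown matrices $A_l$. Take $\psi=\chi(x)\otimes e_y$. For binary labels flipped at rate $\eta(x)$, it suffices that the weight $1/(1-2\eta(x))$ be linear in known features.
3. **Several annotators.** Let $\psi$ concatenate their one-hot answers. Each annotator may be biased in an instance-dependent way, provided some unknown linear combination of their answers is unbiased.

None of these models requires the correct label to be the most likely one.

## 3 Theoretical Analysis

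Let $K(x,x')=\langle\phi(x),\phi(x')\rangle$ be a kernel with $\|\phi(x)\|\le1$. For a network, $\phi$ may be its normalized tangent features at initialization, at any width, or a fixed hidden representation.

**Assumption 1.** For each pair $k\ne j$ there is a vector $v_{kj}$ with $\|v_{kj}\|\le1$ such that $\langle v_{kj},\phi(x)\rangle\ge\gamma$ on class $k$ and $\langle v_{kj},\phi(x)\rangle\le-\gamma$ on class $j$, where $\gamma\in(0,1]$.

This holds for every multiclass linear classifier with a margin. It also follows from either kernel sign condition of Zhang et al. (2025): take $v_{kj}=(\phi(x_k)-\phi(x_j))/2$ for any points $x_k,x_j$ in the two classes.

**Assumption 2.** There is an unknown unbiased corrector $\Omega^*$ with $\|\Omega^*\|\le B$, where $B\ge1$.

The bounds $\gamma$ and $B$ are given to the learner.

### 3.1 The Size of the Clean Subset

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\varepsilon,\delta\in(0,1/2)$ and $\ell=\log(CrB/\varepsilon)$. There is an algorithm that uses*
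$$m=O\!\left(\frac{C^2r^2\ell^2\log(1/\delta)}{\varepsilon}\right)$$
*clean examples and, with probability at least $1-\delta$, returns a classifier $h$ with $\operatorname{err}(h)\le\varepsilon$. The number of noisy examples, the running time and the time to evaluate $h$ are polynomial in $C,r,B,1/\gamma,1/\varepsilon$ and $\log(1/\delta)$.*

*The conclusion still holds if the clean examples come from any distribution within total variation distance $c\varepsilon/(Cr\ell)$ of the correct one, where $c>0$ is an absolute constant.*

The last statement allows both sampling bias and mistakes in the clean subset. The permitted amount does not depend on $\gamma$.

Theorem 1 also gives a filter. Assign an example the weight $w=\mathbf 1\{y=h(x)\}$. Then $w$ differs from the ideal weight $\mathbf 1\{y=y^*(x)\}$ with probability at most $\varepsilon$. To filter the training set itself, split it in two and use each half to fit the filter for the other.

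**Idea of the proof.** We use the noisy data to train a predictor $p(x)$ of the entire vector $\psi$. The vector $u(x)=\Omega^*p(x)$ then predicts the clean label, although we cannot compute it.

Suppose we know a region on which two coordinates $u_k,u_j$ are both positive. The identity
$$Y_ku_j-Y_ju_k=(Y_k-u_k)u_j-(Y_j-u_j)u_k \tag{1}$$
shows that training cannot stall there. Its left side vanishes outside classes $k$ and $j$, and has the sign of their separator on those classes. Its right side is built from residuals, which are uncorrelated with the features at a stationary point. The resulting gradient is computed from noisy data, without knowing $\Omega^*$.

Thus the clean subset only has to certify *signs*. It never has to resolve a quantity as small as $\gamma$. We certify signs with a confidence ellipsoid for $\Omega^*$, and draw clean examples only when the ellipsoid is too wide. This happens $O(r\ell)$ times, however long training takes.

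The next result shows that the dependence on $\varepsilon$ is optimal up to logarithms, and that a polynomial dependence on $r$ is necessary.

**Proposition 1.**

1. *For $r\ge4$ and $\varepsilon\le1/8$, there is a family of binary problems satisfying Assumptions 1 and 2 with $1/\gamma=B=\sqrt r$ on which reaching error $\varepsilon$ with probability $0.9$ requires $\Omega(r/\varepsilon)$ clean examples. This holds even with unlimited noisy data and computation.*
2. *For $\gamma\le1/2$ and $m\ge1$, there is a balanced binary problem with margin $\gamma$ and symmetric noise of rate $1/4$ with the following property. With $m$ clean examples, the per-example update of Zhang et al. (2025), applied to a linear model, never changes an expected fraction at least $\min\{1/4,\,1/(16\gamma^2m)\}$ of the weights. This holds among correct and mislabeled examples alike.*

### 3.2 Removing the Margin and the Dependence on Accuracy

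In finite dimension, separability alone suffices.

**Theorem 2.** *Let $\phi(x)\in\mathbb R^d$ be given explicitly. Replace Assumption 1 by the condition that, for each $k<j$, some linear function of $\phi$ is nonnegative on class $k$ and negative on class $j$. Then Theorem 1 holds with the same $m$, and with $d$ in place of $1/\gamma$ in the polynomial bounds.*

This covers every classifier $\arg\max_k\langle\theta_k,\phi(x)\rangle$ with ties broken by index.

For class-conditional noise, additional clean examples eventually become unnecessary.

**Theorem 3.** *Suppose the noise is given by an unknown confusion matrix $T$ with $\|T^{-1}\|\le B$, and every class has probability at least a known $\pi>0$. Under the separability condition of Theorem 1 or Theorem 2,*
$$m=\widetilde O\big(C^7B^4\pi^{-2}\log(1/\delta)\big)$$
*clean examples suffice to reach any error $\varepsilon$ with probability $1-\delta$. The hidden logarithms involve only $C$, $B$ and $1/\pi$. The time and the number of noisy examples are polynomial in the earlier parameters and $1/\pi$.*

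## 4 A Meta-Learning Algorithm with Certified Reweighting

The algorithm maintains a corrector $\Omega$, a positive definite matrix $\Lambda\in\mathbb R^{r\times r}$, and a predictor $p:\mathcal X\to\mathcal P$. Here $\mathcal P$ is the unit ball of $\mathbb R^r$. In the proof of Theorem 3 we use the probability simplex instead.

Put $\beta=\varepsilon/(8C)$. Let $N$ be the least positive integer with $2^N>(1+3BN/\beta)^{2r}$, so that $N=O(r\ell)$. Set
$$\tau=\frac{\gamma\beta^3}{200NCB^2},\qquad b=\left\lceil\frac{500CN}{\beta}\right\rceil .$$

**(1) Certified regions.** Define the following functions of $x$:
$$\hat u=\Omega p,\qquad h=\arg\max_k\hat u_k,\qquad q=\Lambda^{-1/2}p,\qquad \rho=\|q\|,\qquad g=q/\rho,$$
with $g=0$ when $q=0$. The width $\rho(x)$ will bound the error of $\hat u(x)$. Let $\mathcal R$ be the list of regions
$$R_{kj}=\{\min(\hat u_k,\hat u_j)\ge\beta+\rho\}\quad(k<j),\qquad S_k=\{h=k\}\setminus\bigcup_{i<j}R_{ij}.$$

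**(2) Reweighted training on noisy data.** Define the concatenated feature map
$$\Phi(x)=\Big(g(x),\ \big(\mathbf 1_R(x),\ \mathbf 1_R(x)\,p(x)\otimes\phi(x)\big)_{R\in\mathcal R}\Big). \tag{2}$$
It satisfies $\|\Phi\|^2\le L:=1+2|\mathcal R|$. Write $\widehat{\mathbb E}$ for an average over a fresh noisy batch. An inner step is
$$\widehat G=\widehat{\mathbb E}\big[(\psi-p)\otimes\Phi\big],\qquad p(x)\leftarrow\operatorname{Proj}_{\mathcal P}\big(p(x)+\widehat G\,\Phi(x)/L\big). \tag{3}$$
This step adds a similarity-weighted sum of residuals, with weights
$$\langle\Phi(x),\Phi(x')\rangle=\langle g(x),g(x')\rangle+\big(1+\langle p(x),p(x')\rangle K(x,x')\big)\sum_{R\in\mathcal R}\mathbf 1_R(x)\mathbf 1_R(x').$$
It therefore accesses $\phi$ only through $K$. We evaluate $p$ at a new point by replaying the stored steps.

**(3) Meta step on clean data.** From one fresh noisy batch, compute
$$\widehat W=\widehat{\mathbb E}[\rho],\qquad \Sigma=\widehat{\mathbb E}[qg^\top]/\widehat W,\qquad H=\widehat{\mathbb E}[(e_h-\hat u)g^\top].$$
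The matrix $\Sigma$ is positive semidefinite and has trace one. From $b$ fresh clean examples $(x_i,y_i^v)$, compute
$$Z=\frac1b\sum_{i=1}^b\big(e_{y_i^v}-e_{h(x_i)}\big)g(x_i)^\top .$$
Only mistakes of $h$ contribute to $Z$. This is why the clean sample size scales as $1/\varepsilon$ and not $1/\varepsilon^2$. The update is
$$\Omega'=\Omega+\frac{Z+H}{\widehat W}(I+\Sigma)^{-1}\Lambda^{-1/2},\qquad \Lambda'=\Lambda^{1/2}(I+\Sigma)\Lambda^{1/2}. \tag{4}$$

> **Algorithm 1: Certified meta-reweighting**
>
> 1. Initialize $\Omega=0$, $\Lambda=(10B)^{-2}I$ and $p\equiv0$.
> 2. Recompute the regions, $\Phi$ and $\widehat G$ for the current $p$. If $\|\widehat G\|>4\tau/5$, apply (3) and repeat this line, at most $\lceil13L/\tau^2\rceil$ times.
> 3. Compute $\widehat W$. If $\widehat W\le2\beta$, return $h$.
> 4. Otherwise apply (4) and go to line 2.

Appendix B shows that one run succeeds with probability at least $0.9$. Repetition and validation then give Theorem 1.

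## 5 Conclusions

When the noise admits a linear corrector, the number of clean examples needed for efficient learning is controlled by the size of that corrector. The complexity of the classifier affects only the noisy sample size and the running time.

The result has limits. A factor of $r$ separates our upper and lower bounds for a fixed number of classes. The corrector is linear and the classifier's features $\phi$ are fixed. The polynomial bounds on noisy data and time have large exponents, and we have not tested the algorithm experimentally.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.
- F. Bao, G. Wu, C. Li, J. Zhu, B. Zhang. Stability and generalization of bilevel programming in hyperparameter optimization. NeurIPS, 2021.
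- A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- X. de Juan, S. Mazuelas, Y. Zhu, C. Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.
- I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT, 2022.
- I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. NeurIPS, 2021.
- I. Diakonikolas, C. Tzamos, D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. STOC, 2023. arXiv:2212.03008.
- I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.
- F. El Khoury, E. Pauwels, S. Vaiter, M. Arbel. On generalization in bilevel least squares with overparameterized neural networks. arXiv:2611.10803, 2026.
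- P. Gopalan, M. Kim, M. Singhal, S. Zhao. Low-degree multicalibration. COLT, 2022.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
- D. Hendrycks, M. Mazeika, D. Wilson, K. Gimpel. Using trusted data to train deep networks on labels corrupted by severe noise. NeurIPS, 2018.
- A. Ivanova, P. Ablin. A challenge in reweighting data with bilevel optimization. arXiv:2310.17386, 2023.
- J. Katz-Samuels, G. Blanchard, C. Scott. Decontamination of mutual contamination models. *JMLR*, 2019.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- L. Li, M. Littman, T. Walsh. Knows what it knows: a framework for self-aware learning. ICML, 2008.
- X. Li, T. Liu, B. Han, G. Niu, M. Sugiyama. Provably end-to-end label-noise learning without anchor points. ICML, 2021.
- U. Louche, L. Ralaivola. Unconfused ultraconservative multiclass algorithms. *Machine Learning*, 2015.
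- N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NeurIPS, 2013.
- G. Patrini, A. Rozza, A. Menon, R. Nock, L. Qu. Making deep neural networks robust to label noise: a loss correction approach. CVPR, 2017.
- M. Ren, W. Zeng, B. Yang, R. Urtasun. Learning to reweight examples for robust deep learning. ICML, 2018.
- J. Shu, Q. Xie, L. Yi, Q. Zhao, S. Zhou, Z. Xu, D. Meng. Meta-Weight-Net: learning an explicit mapping for sample weighting. NeurIPS, 2019.
- B. van Rooyen, R. Williamson. A theory of learning with corrupted labels. *JMLR*, 2018.
- R. Zhai, C. Dan, Z. Kolter, P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. ICLR, 2023.
- Y. Zhang, C. Holtz, G. Mishne, A. Cloninger. Revisiting meta-learning with noisy labels: reweighting dynamics and theoretical guarantees. arXiv:2510.12209, 2025.
- G. Zheng, A. Awadallah, S. Dumais. Meta label correction for noisy label learning. AAAI, 2021.

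## A Previous Studies

### A.1 Theory of Meta Reweighting

**Dynamics.** Shu et al. (2019) prove convergence to stationary points, and Zhang et al. (2025) analyze filtering under kernel sign conditions. Zhai et al. (2023) and Ivanova and Ablin (2023) identify two ways reweighting can fail: reproducing empirical risk minimization and collapsing to sparse weights.

**Generalization.** Bao et al. (2021) bound overfitting to the validation set in bilevel optimization. El Khoury et al. (2026) give kernel-regime rates for bilevel least squares. That selecting a few hyperparameters needs few validation examples is classical. To our knowledge, no earlier work finds a successful corrector in polynomial time, under arbitrary input distributions, with a clean subset independent of the margin.

### A.2 Noisy Label Learning

**Known noise.** Efficient learning under random label flips goes back to Kearns (1998) and Blum et al. (1998). Unbiased correction is developed by Natarajan et al. (2013), Patrini et al. (2017), and van Rooyen and Williamson (2018). Louche and Ralaivola (2015) give a multiclass perceptron for a known confusion matrix.

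**Unknown noise.** Hendrycks et al. (2018) estimate a confusion matrix from trusted data. Katz-Samuels et al. (2019), Li et al. (2021) and de Juan et al. (2026) study its identification and estimation from noisy data. Some structure is needed for efficiency: statistical query lower bounds hold for general bounded instance-dependent noise (Diakonikolas and Kane, 2022) and for singular confusion matrices (Diakonikolas et al., 2025).

**Borrowed tools.** The inner loop is multicalibration boosting (Hébert-Johnson et al., 2018), with tests linear in the prediction as in Gopalan et al. (2022). Consulting data only when a confidence set is wide follows Li et al. (2008), and the determinant argument is familiar from linear bandits (Abbasi-Yadkori et al., 2011). The decomposition $Z+H$ is the control variate of prediction-powered inference (Angelopoulos et al., 2023). Removing a margin by a Forster transform follows Diakonikolas et al. (2021). Our contribution is to use certified signs in (1), which separates the accuracy required of the clean subset from the margin.

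## B Proof of Theorem 1

Write $p^*(x)=\mathbb E[\psi\mid x]$ and $u=\Omega^*p$, so that $\Omega^*p^*=Y$ and $\|u\|\le B$. Expectations over $x$ treat the current state of the algorithm as fixed.

We use Hoeffding's inequality in Hilbert space: the mean of $O(A^2t^{-2}\log(1/\delta'))$ i.i.d. vectors of norm at most $A$ is within $t$ of its expectation with probability $1-\delta'$.

### B.1 Training on Noisy Data

Call $p$ *$\tau$-stationary* if $G=\mathbb E[(p^*-p)\otimes\Phi]$ has norm at most $\tau$.

**Lemma 1.** *Consider the inner loop with any feature maps satisfying $\|\Phi\|^2\le L$, each chosen before the batch on which it is used. With batches of size $O(L\tau^{-2}\log(L/(\tau\delta')))$, the loop returns a $\tau$-stationary predictor with probability at least $1-\delta'$.*

*Proof.* By a union bound, $\|\widehat G-G\|\le\tau/5$ at every step with the stated probability. Projection onto $\mathcal P$ cannot increase the distance to $p^*(x)\in\mathcal P$. Hence a step from $p$ to $p'$ satisfies
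$$\mathbb E\|p^*-p'\|^2-\mathbb E\|p^*-p\|^2\le\frac{\|\widehat G\|^2-2\langle G,\widehat G\rangle}{L}\le-\frac{\|\widehat G\|^2}{2L}\le-\frac{8\tau^2}{25L},$$
where we used $\|\widehat G\|>4\tau/5$. The squared distance starts at most at $4$, so there are at most $12.5L/\tau^2$ updates. The loop therefore stops with $\|\widehat G\|\le4\tau/5$, which gives $\|G\|\le\tau$. ∎

Let $p$ be $\tau$-stationary for (2). Applying $\Omega^*$ or its rows to the blocks of $G$ gives, for every $R\in\mathcal R$, all $k,j$ and all $\|v\|\le1$,
$$\big\|\mathbb E[(Y-u)g^\top]\big\|\le B\tau,\qquad \big\|\mathbb E[\mathbf 1_R(Y-u)]\big\|\le B\tau, \tag{5}$$
$$\big|\mathbb E[\mathbf 1_R(Y_k-u_k)\,u_j\,\langle v,\phi\rangle]\big|\le B^2\tau. \tag{6}$$

The next lemma holds for any list of regions and any $\beta\in(0,1]$.

**Lemma 2.** *Let $p$ be $\tau$-stationary, let $R\in\mathcal R$, and put $\mu=3B^2\tau/(\gamma\beta^2)$. Then $P(R)\le\mu$ in each of the following cases:*

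1. *$u_k\ge\beta$ and $u_j\ge\beta$ on $R$, for some $k\ne j$;*
2. *$u_j\le-\beta$ on $R$, for some $j$.*

*Proof.* In the first case let $s=\langle v_{kj},\phi\rangle$. On $R$, Assumption 1 gives
$$s\,(Y_ku_j-Y_ju_k)\ge\gamma\beta\,(Y_k+Y_j).$$
By (1) and (6), the integral of the left side over $R$ is at most $2B^2\tau$. By (5), $\mathbb E[\mathbf 1_RY_k]\ge\beta P(R)-B\tau$. Therefore
$$P(R)\le\frac{2B^2\tau}{\gamma\beta^2}+\frac{B\tau}{\beta}\le\mu.$$
In the second case $Y_j-u_j\ge\beta$ on $R$, so (5) gives $P(R)\le B\tau/\beta\le\mu$. ∎

Define
$$V=(\Omega^*-\Omega)\Lambda^{1/2},\qquad W=\mathbb E[\rho].$$
Then $u-\hat u=Vq$. In particular, if $\|V\|\le1$, then $\|u(x)-\hat u(x)\|\le\rho(x)$ for every predictor $p$ and every $x$.

**Lemma 3.** *If $\|V\|\le1$ and $p$ is $\tau$-stationary, then $\operatorname{err}(h)\le2C(\beta+W)$.*

*Proof.* On $R_{kj}$ we have $u_k,u_j\ge\beta$, so $P(R_{kj})\le\mu$.

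On $S_k$ and for $j\ne k$, we have $\hat u_j=\min(\hat u_k,\hat u_j)<\beta+\rho$, and hence $u_j<\beta+2\rho$. By (5),
$$\mathbb E[\mathbf 1_{S_k}Y_j]\le\mathbb E[\mathbf 1_{S_k}(\beta+2\rho)]+B\tau.$$
The sets $S_k$ are disjoint and $B\tau\le\mu$. Summing over $k$ and $j\ne k$, and adding the masses of the $R_{kj}$, gives
$$\operatorname{err}(h)\le C(\beta+2W)+\tfrac32C^2\mu.$$
Our choice of $\tau$ gives $\mu=3\beta/(200NC)$, so the last term is at most $C\beta$. ∎

### B.2 Meta Steps

**Lemma 4.** *Algorithm 1 always performs fewer than $N$ meta steps.*

*Proof.* Since $\Sigma\succeq0$ has trace one, $\det(I+\Sigma)\ge2$. Each meta step therefore at least doubles $\det\Lambda$.

For an upper bound, write
$$\Lambda'=\Lambda+\widehat{\mathbb E}[pp^\top/\rho]/\widehat W,$$
where terms with $p=0$ are zero. We have $\|p\|\le1$ and $\|p\|\le\rho\sqrt{\operatorname{tr}\Lambda}$, and a meta step requires $\widehat W>2\beta$. Hence
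$$\operatorname{tr}\Lambda'\le\operatorname{tr}\Lambda+\frac{\sqrt{\operatorname{tr}\Lambda}}{2\beta},\qquad\text{so}\qquad \sqrt{\operatorname{tr}\Lambda'}\le\sqrt{\operatorname{tr}\Lambda}+\frac1{4\beta}.$$
After $t$ steps, the arithmetic–geometric mean inequality gives
$$2^t\le\frac{\det\Lambda_t}{\det\Lambda_0}\le\left(\frac{100B^2\operatorname{tr}\Lambda_t}{r}\right)^r\le\left(1+\frac{3Bt}{\beta}\right)^{2r}.$$
This fails for $t=N$. ∎

**Lemma 5.** *Let $E=(Z+H)/\widehat W-V\Sigma$. After the update (4), $\|V'\|\le\|V-E\|$.*

*Proof.* By (4),
$$(\Omega^*-\Omega')\Lambda^{1/2}=V-(V\Sigma+E)(I+\Sigma)^{-1}=(V-E)(I+\Sigma)^{-1}.$$
Consequently,
$$\|V'\|^2=\operatorname{tr}\big[(\Omega^*-\Omega')\Lambda'(\Omega^*-\Omega')^\top\big]=\operatorname{tr}\big[(V-E)(I+\Sigma)^{-1}(V-E)^\top\big]\le\|V-E\|^2.$$
∎

### B.3 Completing the Proof

Let the clean examples come from a distribution within total variation distance $\nu\le\beta/(300N)$ of the law of $(x,y^*(x))$.

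A *round* is one pass through lines 2–4. Call it *good* if the inner loop returns a $\tau$-stationary predictor and the noisy batch of line 3, which also supplies $\Sigma$ and $H$, satisfies
$$|\widehat W-W|\le\beta,\qquad \big\|(\widehat{\mathbb E}-\mathbb E)[(e_h-u)g^\top]\big\|\le B\tau.$$
Since $\Lambda\succeq\Lambda_0$, we have $\rho\le10B$. Also $\|e_h-u\|\le2B$. By Lemmas 1 and 4, noisy batches of polynomial size make all rounds good with probability at least $0.95$. Whether a round is good is determined before its clean batch is drawn.

Fix a good round with $\|V\|\le1$ and $\widehat W>2\beta$, and condition on everything preceding its clean batch. Let $\bar Z$ be the conditional mean of $Z$. Since $\hat u+Vq=u$,
$$\widehat WE=Z+\widehat{\mathbb E}[(e_h-u)g^\top].$$
Write $E=E_0+(Z-\bar Z)/\widehat W$, where $E_0$ is fixed under the conditioning.

**Bias.** We have
$$\widehat WE_0=\big(\bar Z-\mathbb E[(Y-e_h)g^\top]\big)+\mathbb E[(Y-u)g^\top]+(\widehat{\mathbb E}-\mathbb E)[(e_h-u)g^\top].$$
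Each summand of $Z$ has norm at most $\sqrt2$, so the first term has norm at most $3\nu$. The other two have norm at most $B\tau$ each. Thus
$$\|E_0\|\le\frac{3\nu+2B\tau}{2\beta}\le\frac1{100N}.$$

**Variance.** Lemma 3 gives $\operatorname{err}(h)\le2C(2\beta+\widehat W)\le4C\widehat W$. A summand of $Z$ is therefore nonzero with probability at most $4C\widehat W+\nu\le5C\widehat W$. It follows that
$$\frac{\mathbb E\|Z-\bar Z\|^2}{\widehat W^2}\le\frac{10C}{b\widehat W}\le\frac{5C}{b\beta}\le\frac1{100N}.$$

By Lemma 5, these two bounds give, in conditional expectation,
$$\mathbb E\|V'\|^2\le\|V-E_0\|^2+\frac1{100N}\le\|V\|^2+\frac4{100N}. \tag{7}$$

**The ellipsoid remains valid.** Freeze the sequence $V_t$ as soon as $\|V_t\|>1$, a round is not good, or the algorithm returns. Initially $\|V_0\|^2\le0.01$. By (7) and Lemma 4, the final value of the frozen sequence has expected squared norm at most $0.05$. By Markov's inequality, its norm exceeds one with probability at most $0.05$.

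Hence, with probability at least $0.9$, all rounds are good and $\|V\|\le1$ throughout. At termination $W\le3\beta$, so Lemma 3 gives $\operatorname{err}(h)\le8C\beta=\varepsilon$. The run uses at most $Nb=O(C^2r^2\ell^2/\varepsilon)$ clean examples. The number of inner steps and all noisy batch sizes are polynomial in the stated parameters, and so is the cost of replaying the steps.

**Confidence.** Perform $J=O(\log(1/\delta))$ independent runs. With probability $1-\delta/2$, at least one succeeds. Select the classifier with the fewest mistakes on $O(\varepsilon^{-1}\log(J/\delta))$ further clean examples.

Since $\nu\le\varepsilon$, multiplicative Chernoff bounds give the following with probability $1-\delta/2$. Every candidate with $\operatorname{err}\le\varepsilon$ has empirical error at most $3\varepsilon$, and every candidate with $\operatorname{err}>5\varepsilon$ has empirical error above $3\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/5$ proves the theorem. ∎

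## C Proof of Proposition 1

We use labels $\pm1$.

**Part 1.** Let $n_0=\lfloor r/2\rfloor$. An input is a pair $(i,\sigma)$, where $i\in[n_0]$ is a group and $\sigma$ is a uniform sign. Each group $i\ge2$ has mass $8\varepsilon/(n_0-1)$, and group $1$ has the rest.

For $f\in\{\pm1\}^{n_0}$, let $y^*=f_i\sigma$, and let the observed label be $y=\sigma$. Thus each group is either always or never mislabeled. The features $\phi=\sigma e_i$ give margin $n_0^{-1/2}$. If $\psi$ is the one-hot encoding of $(i,y)$, there is an unbiased corrector of norm $\sqrt{2n_0}\le\sqrt r$.

Draw $f$ uniformly. The noisy data are independent of $f$. If $m\le(n_0-1)/(16\varepsilon)$, each group $i\ge2$ is absent from the clean subset with probability at least $1/2$. On an absent group, any classifier has expected error rate $1/2$.

The error contributed by these groups therefore has expectation at least $2\varepsilon$, and it never exceeds $8\varepsilon$. So it exceeds $\varepsilon$ with probability at least $1/7$. The same holds for some fixed $f$.

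**Part 2.** Let $d=\lfloor\gamma^{-2}\rfloor$, $\phi(x)=x=\sigma e_i\in\mathbb R^d$ and $y^*=\sigma$, with $\sigma$ uniform. Give each direction $i\ge2$ mass $a=\min\{1/d,1/(2m)\}$, and give direction $1$ the rest.

For a linear model, the update to the weight of a training point $x$ is a linear combination of the values $K(x,x_j^v)$ over clean inputs $x_j^v$. It vanishes at every step if the direction of $x$ is absent from the clean subset. Each direction $i\ge2$ is absent with probability at least $1/2$. The expected mass of absent directions is therefore at least
$$(d-1)a/2\ge\min\{1/4,\ 1/(16\gamma^2m)\}.$$
Label flips are independent of the direction, which proves the claim for both correct and mislabeled examples. ∎

## D Proof of Theorem 2

Assumption 1 was used only in the first case of Lemma 2. We change the features so that this case holds with $\gamma=1/(4d)$. By appending a constant coordinate, we may assume $\phi(x)\ne0$.

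We use Theorem 1.5 of Diakonikolas et al. (2023). Given $n$ nonzero points in $\mathbb R^d$, a randomized polynomial-time algorithm finds, with high probability, one of the following:

- an invertible $A$ such that the vectors $Ax/\|Ax\|$ have empirical second moment at least $I/(2d)$;
- a proper subspace $U$ containing more than $n\dim(U)/d$ of the points.

In the second case we recurse inside $U$. We obtain a nonzero subspace $U$ containing at least a $\dim(U)/d$ fraction of the points, together with such a transform $A$ on $U$.

At each inner step, apply this procedure to the features of fresh samples from each region $R$. Define
$$\phi_R=\mathbf 1\{\phi\in U\}\,\frac{A\phi}{\|A\phi\|}.$$
For every unit $a\in U$, the empirical mean of $\langle a,\phi_R\rangle^2$ is at least $1/(2d)$. As $U$, $A$ and $a$ vary, the superlevel sets of these $[0,1]$-valued functions are intersections of two quadratic threshold sets. They have VC dimension $O(d^2)$. By uniform convergence, polynomially many samples ensure
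$$\mathbb E\big[\langle a,\phi_R\rangle^2\mid R\big]\ge\frac1{4d}\qquad\text{for every unit }a\in U. \tag{8}$$
A polynomial-size batch supplies enough samples for every region with $P(R)>\mu$. If a region receives too few, set $\phi_R=0$. The total failure probability can be made as small as required by enlarging batches and repeating the randomized algorithm, whose output can be checked.

Replace the block of (2) for region $R$ by
$$\mathbf 1_R\cdot(1,\ p\otimes\phi_R,\ \phi_R\otimes\phi_R),$$
and set $L=1+3|\mathcal R|$. Lemma 1 and (5) still hold, and (6) holds with $\phi_R$ in place of $\phi$.

Suppose that $u_k,u_j\ge\beta$ on $R$ for some $k<j$, and that $P(R)>\mu$. We claim that some $s=\langle a,\phi_R\rangle$ with $a\in U$ a unit vector satisfies
$$\beta\,\mathbb E[\mathbf 1_RY_js^2]\le2B^2\tau. \tag{9}$$
If the separator of $k$ and $j$ vanishes on $U$, then class $j$ has no points in $U$, and any $a$ works. Otherwise, transforming the separator by $A$ gives an $s$ that is nonnegative on class $k$ and nonpositive on class $j$. Since $|s|\le1$, on $R$ we have
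$$s(Y_ku_j-Y_ju_k)\ge\beta Y_js^2.$$
Then (1) and (6) give (9).

On the other hand, stationarity for the quadratic features and (8) give
$$\mathbb E[\mathbf 1_RY_js^2]\ge\frac{\beta P(R)}{4d}-B\tau.$$
Together with (9), this yields $P(R)\le12dB^2\tau/\beta^2=\mu$, a contradiction. Thus Lemma 2 holds, and the rest of Appendix B is unchanged. ∎

## E Proof of Theorem 3

Let $\xi_0=\pi^2/(5000C^3B^4)$. Theorem 1 or 2, with $r=C$, gives a classifier of error at most $\xi_0$ from the stated number of clean examples. It remains to apply the following lemma $O(\log(1/\varepsilon))$ times, dividing the failure probability among the applications.

**Lemma 6.** *Given $h_0$ and $\xi$ with $\operatorname{err}(h_0)\le\xi\le\xi_0$, one can find $h$ with $\operatorname{err}(h)\le\xi/2$ from noisy data alone, with probability $1-\delta'$. The cost is polynomial in $1/\xi$, $\log(1/\delta')$ and the other parameters.*

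*Proof.* We may assume $P(h_0=k)\ge\pi/2$ and $P(y^*\ne k\mid h_0=k)\le2\xi/\pi$ for every $k$, since $\xi\le\pi/2$. Averaging $e_y$ over noisy examples with $h_0=k$ therefore gives a probability vector $c_k$ with
$$\|c_k-Te_k\|\le4\xi/\pi.$$
Put
$$\Delta=8\sqrt C\,B^2\xi/\pi,\qquad \beta=7C\Delta^2.$$
The choice of $\xi_0$ ensures $7C\Delta\le1$, so $\beta\le\Delta$. The matrix $\widehat T=[c_1,\dots,c_C]$ satisfies $\|\widehat T-T\|\le\Delta/(2B^2)$. Hence it is invertible, and $\Omega=\widehat T^{-1}$ is within $\Delta$ of $\Omega^*=T^{-1}$ in operator norm.

Run the inner loop from the uniform predictor, with $\mathcal P$ the probability simplex and $g=0$. Then $\|u-\hat u\|\le\Delta$ and $\sum_ku_k=1$ everywhere. With $h=\arg\max_k\hat u_k$, use the following regions:

- the *coarse* regions $\{\min(\hat u_k,\hat u_j)\ge2\Delta\}$ for $k<j$, and $\{\hat u_j\le-2\Delta\}$ for all $j$;
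- the *fine* regions $F_k\cap\{\hat u_j\ge\theta\}$ and $F_k\cap\{\hat u_j<\theta\}$, for $j\ne k$ and $\theta\in\beta\mathbb Z\cap[-1,1]$.

Here $F_k$ is $\{h=k\}$ with all coarse regions removed. Choose $\tau$ so that $\mu=\beta/(3C)$ in Lemma 2. At a $\tau$-stationary predictor, every coarse region has mass at most $\mu$.

On $F_k$ we have $|u_j|\le3\Delta$ for all $j\ne k$. Hence $u_k\ge1/2$ and $\|u-e_k\|_1\le6C\Delta$. Since $p=Tu$ and $T$ is column-stochastic, $\|p-c_k\|\le7C\Delta$.

Define the unknown constant vector $o_k=(\Omega^*-\Omega)c_k$, which has norm at most $\Delta$. On $F_k$,
$$\|u-\hat u-o_k\|=\|(\Omega^*-\Omega)(p-c_k)\|\le7C\Delta^2=\beta.$$
For each $j\ne k$, the grid contains a threshold $\theta\in[2\beta-o_{kj},\,3\beta-o_{kj}]$. For this threshold:

- On $F_k\cap\{\hat u_j\ge\theta\}$, both $u_j$ and $u_k$ are at least $\beta$. By Lemma 2, this region has mass at most $\mu$.
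- On $F_k\cap\{\hat u_j<\theta\}$, we have $u_j\le4\beta$. By (5), class $j$ has mass at most $4\beta P(F_k)+\mu$ in this region.

Summing over the coarse regions and all pairs $j\ne k$ gives
$$\operatorname{err}(h)\le3C^2\mu+4C\beta=5C\beta=\frac{2240\,C^3B^4\xi^2}{\pi^2}\le\frac\xi2.$$
There are $O(C^2/\beta)$ regions, so Lemma 1 gives the stated cost. ∎
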